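# On Curvature in the Manifold Hypothesis: Optimal Hypersurface Embedding Using Nested Hyperspheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a finite dataset in the unit ball of $\mathbb R^d$. We determine, up to absolute constants, the least curvature of a closed connected hypersurface in the ball which contains the dataset. If some data point has norm at most $1/2$, this curvature lies between $(\sqrt2-1)/h$ and $C/h$, where $h$ is the largest distance from a point of the unit sphere to the data. The constant $\sqrt2-1$ is optimal in every dimension. For $n$ independent uniform points, the least curvature has order $(n/\log n)^{1/d}$. In the plane, it is asymptotic to $\sqrt{(1/2+\sqrt3/\pi)\,n/\log n}$. In contrast, for $d\ge3$, every dataset lies on a pyramid of spheres of dimensions $1,\dots,d-2$, inside a hypersurface with boundary, whose curvatures are all bounded by an absolute constant.

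## 1. Introduction

Let finitely many data points be given in a ball. How much must a submanifold of the ball bend in order to pass through all of them? Ghojogh, Karray, and Crowley [GKC] join pieces of hyperspheres by surgery to obtain a hypersurface through a dataset. They then descend through a pyramid of lower dimensions. They also suggest that unstructured data, such as white noise, force large curvature, but they give no curvature estimates. This paper finds how small the curvature of any such construction can be.

Quantitative results on manifold fitting usually control the reach [FMN, FIKLN], which also keeps different sheets of a manifold apart. A curvature bound allows arbitrarily many sheets to be stacked. Bounded-curvature tours through random points have been studied [SFB], but these tours may cross themselves. For closed embedded hypersurfaces there is a classical obstruction. A Jordan curve of curvature at most one encloses a unit disc [PI]. In higher dimensions, a closed connected hypersurface of curvature at most one encloses a ball of radius $2/\sqrt3-1$ [L, H]. Lagunov's examples use nearly coincident sheets, as do the recent spheres of small enclosed volume in [B], and we borrow this device. These theorems bound the curvature from below in terms of the largest ball without data points. They do not construct a hypersurface through the data, and their bound can be too small by an arbitrarily large factor.

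We prove the following results.

- The least curvature of a closed connected hypersurface through the data is governed by the largest hole *centered on the boundary* of the ball. The lower bound has an optimal constant (Propositions 1–3).
- For white noise, we find the order of this curvature in every dimension and its exact asymptotics in the plane (Corollary 1 and Proposition 4). The planar lower bound localizes the area threshold of Howard and Treibergs [HT], which is the closest earlier work.
- For $d\ge3$, the obstruction disappears in codimension at least two, and also when the hypersurface may have boundary (Proposition 5).

Section 2 contains the definitions and background. The hypersurface is constructed in Section 3, and Section 4 proves its optimality. White noise is treated in Section 5 and lower dimensionalities in Section 6. Section 7 discusses the structure of data, and Section 8 gives the conclusion.

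## 2. Definitions and Background

### 2.1. Dataset and Curvature

Throughout, $d\ge2$, $B(z,r)$ is an open ball, and $\mathcal B=B(0,1)\subset\mathbb R^d$. Submanifolds are smooth, embedded, compact, and connected. *Closed* means without boundary. The letter $C$ denotes absolute constants, which do not depend on $d$.

**Definition 1 (Curvature).** The curvature $\kappa(M)$ of a submanifold is the maximum of $|\mathrm{II}(v,v)|$ over unit tangent vectors $v$, where $\mathrm{II}$ is the second fundamental form.

**Definition 2 (Curvature and boundary gap of a dataset).** A dataset is a finite nonempty set $\mathcal D\subset\mathcal B$. We put
$$
\kappa(\mathcal D)=\inf\{\kappa(M):\ \mathcal D\subset M\subset\mathcal B,\ M\text{ a closed hypersurface}\},
$$
$$
h(\mathcal D)=\max_{|\omega|=1}\operatorname{dist}(\omega,\mathcal D).
$$

**Definition 3 (Rounding).** For a closed set $K\subset\mathbb R^2$, let $O_u(K)$ be the union of the open discs of radius $u$ which miss $K$. The $u$-rounding of $K$ is $\partial O_u(K)$.

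For the sets used below, rounding replaces each reentrant corner of $K$ by a tangent circular arc of radius $u$.

### 2.2. Hypersurfaces of Bounded Curvature

**Lemma 1 (The Pestov–Ionin theorem [PI, PZ]).** The region enclosed by a smooth Jordan curve of curvature at most one contains an open unit disc.

The next lemma is a form of Schur's bow lemma, and Lemma 3(i) is the estimate behind Lagunov's theorem [L, H]. We include proofs of the versions needed here.

**Lemma 2 (Local sheets).** Let $M$ be a closed hypersurface with $\kappa(M)\le1$. Suppose that $p,q$ lie in one component of $M\cap B(c,R)$, where $R<1$. Then $q$ lies in neither of the open unit balls tangent to $M$ at $p$.

*Proof.* Let $\gamma:[0,\ell]\to M\cap\overline{B(c,R)}$ be a shortest path from $p$ to $q$ in this set, with unit speed. The function $|x-c|^2$ is convex along geodesics of $M$ inside $B(c,1)$. Hence, short geodesics with endpoints in $\overline{B(c,R)}$ stay in that ball, and $\gamma$ is a geodesic of $M$. In particular, the angle between $\gamma'(s)$ and $\gamma'(s')$ is at most $|s-s'|$. We have $\ell<\pi$, since otherwise $\langle\gamma(\pi)-p,\gamma'(\pi/2)\rangle\ge2>2R$.

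Let $a$ be the center of a tangent unit ball, so that $p-a\perp\gamma'(0)$. If $\ell\le\pi/2$, then
$$
|q-p|\ge2\sin(\ell/2),\qquad |\langle q-p,p-a\rangle|\le1-\cos\ell,
$$
which give $|q-a|^2\ge1$. If $\ell>\pi/2$, put $s_0=\ell-\pi/2$. Then
$$
\langle q-a,\gamma'(s_0)\rangle\ge-\sin s_0+\int_0^\ell\cos(s-s_0)\,ds=1.\qquad\square
$$

**Lemma 3 (Nearest points).** Let $M$ be a closed hypersurface with $\kappa(M)\le1$, and let $r=\operatorname{dist}(z,M)\in(0,1)$. For a point $p\in M$ nearest to $z$, put $a_p=p+(p-z)/r$.

(i) Distinct nearest points $p,q$ satisfy $|a_p-a_q|\ge2$. Equivalently, they subtend an angle of at least $2\arcsin\frac1{1+r}$ at $z$.

(ii) If a hyperplane through $z$ misses $M$, then $a_p$ has distance at least one from it.

*Proof.* Let $B^*$ be an open ball of radius less than one containing $p$, and let $M_p$ be the component of $M\cap B^*$ through $p$. By Jordan–Brouwer separation, $B^*\setminus M_p$ has two components, each with relative boundary $M_p$. The convex sets $B(z,r)\cap B^*$ and $B(a_p,1)\cap B^*$ miss $M_p$, the latter by Lemma 2. They approach $p$ from opposite sides, so they lie in different components. Call these components $N_p$ and $F_p$, respectively.

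(i) Suppose $|a_p-a_q|<2$, and put $w=(a_p+a_q)/2$. Let $2\beta\in(0,\pi]$ be the angle subtended at $z$. The point $(p+q)/2$ has distance $r\sin\beta$ from $p$ and $q$, and distance $\cos\beta$ from $w$. We can therefore choose $B^*$ to contain $p,q,w$. Then $w\in F_p\cap F_q$.

The point $q$ lies in the open unit ball tangent at $p$ on the side of $z$, so $q\notin M_p$ by Lemma 2. As $q\in\partial B(z,r)$, we get $q\in N_p$ and hence $M_q\subset N_p$. Likewise, $p\in N_q$. The connected set $F_p\cup M_p$ contains $p$ and misses $M_q$, so it lies in $N_q$. This contradicts $w\in F_q$.

(ii) Choose coordinates in which $z=0$, the hyperplane is $\mathbb R^{d-1}\times\{0\}$, and $p=(x,y)$ with $y>0$. The projection of $a_p$ onto the hyperplane is $w=((1+1/r)x,0)$. The distances from $(x,0)$ to $p,z,w$ are $y$, $|x|$, and $|x|/r$, all less than one. Choose $B^*$ to contain these three points. If $|a_p-w|<1$, then $w\in F_p$. However, $z\in N_p$, and the segment from $z$ to $w$ misses $M$. This is a contradiction. $\square$

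## 3. Hypersurface Embedding

### 3.1. Main Idea

We put the data points on nested hyperspheres which all pass through one hole at the boundary. Inside the hole, we join them by two families of nested necks. The two families pair the sheets differently, which makes the result connected. Every neck has the size of the hole, however many sheets there are.

### 3.2. Fitting Nested Hyperspheres

Let $h=h(\mathcal D)<2$ and $\eta=h/100$. Move the origin to a boundary point at distance $h$ from the data. Use coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$ in which
$$
\mathcal B=\{|x|^2+y^2<2y\}.
$$
For $0<r<1$, the hyperspheres $S_r=\{|x|^2+y^2=2ry\}$ meet only at the origin and otherwise lie in $\mathcal B$. A data point $P=(x,y)$ lies on $S_r$ with $r=|P|^2/(2y)\in[h/2,1)$. After adding extra radii if necessary, we cover the data by hyperspheres with radii
$$
1>r_1>\dots>r_{2m+1}\ge50\eta,\qquad m\ge1.
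$$

The cylinder $Z=\{|x|\le25\eta,\ 0\le y\le25\eta\}$ contains no data. Its intersection with $S_{r_i}$ is the graph of
$$
g_i(x)=r_i-\sqrt{r_i^2-|x|^2},\qquad |x|\le25\eta.
$$
We have $0\le g_i\le13\eta$, $|\nabla g_i|\le1$, and $\|D^2g_i\|\le C/\eta$. For $x\ne0$, the values $g_i(x)$ increase strictly with $i$. The part of $Z$ with $17\eta\le y\le23\eta$ lies in $\mathcal B$, because $(25^2+23^2)\eta^2<34\eta$.

### 3.3. Flattening and Surgery

Choose $1\le\lambda_1<\dots<\lambda_m\le2$, and define increasing sequences of length $2m+1$ by
$$
(a_i)=(-\lambda_m,\dots,-\lambda_1,\lambda_1,\dots,\lambda_m,3),
$$
$$
(b_i)=(-3,-\lambda_m,\dots,-\lambda_1,\lambda_1,\dots,\lambda_m).
$$
Put $x_1=0$ and $x_2=15\eta e_1$. Let $\chi_j$ be a rescaled fixed radial cutoff with values in $[0,1]$, equal to one on $B(x_j,6\eta)$ and supported in $B(x_j,7\eta)$. Replace $g_i$ by
$$
\tilde g_i=(1-\chi_1-\chi_2)g_i+\eta\chi_1(20+a_i)+\eta\chi_2(20+b_i).
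$$
These functions are strictly ordered everywhere, since $\chi_1(0)=1$. By convexity, their graphs lie in $Z\cap\mathcal B$. Also, $\|D^2\tilde g_i\|\le C/\eta$. We now have $2m+1$ disjoint embedded spheres which are horizontal above both balls $B(x_j,6\eta)$.

Fix a smooth convex curve $U$ in the $(s,y)$-plane, made of the rays $\{s\ge0,\ y=\pm1\}$ and an arc joining them in $[-2,0]\times[-1,1]$. Its dilates are pairwise disjoint. So are the necks
$$
T_\lambda=\{(x,y):(|x|-5,y)\in\lambda U\},\qquad1\le\lambda\le2.
$$
These necks stay at distance at least one from their axis, so their principal curvatures are bounded by $C$. For $|x|\ge5$, the neck $T_\lambda$ agrees with the hyperplanes $y=\pm\lambda$.

For each $j\in\{1,2\}$ and $l\le m$, consider the two sheets at heights $\eta(20\pm\lambda_l)$ above $B(x_j,6\eta)$. Replace them by the corresponding part of $(x_j,20\eta)+\eta T_{\lambda_l}$. The unpaired sheet, at height $23\eta$ or $17\eta$, misses these necks.

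### 3.4. The Resulting Hypersurface

**Proposition 1 (On the upper bound).** Every dataset lies on a hypersurface $M\subset\mathcal B$, diffeomorphic to $S^{d-1}$, with $\kappa(M)\le C/h(\mathcal D)$.

*Proof.* The set constructed above is smooth and embedded, and has curvature at most $C/\eta$. It contains the data because all changes were made in $Z$. The first necks join sphere $i$ to sphere $2m+1-i$ for $i\le2m$. The second necks join sphere $i$ to sphere $2m+3-i$ for $i\ge2$. These connections form the path
$$
1,\ 2m,\ 3,\ 2m-2,\ \dots,\ 2,\ 2m+1.
$$
Hence $M$ is a connected sum of standard spheres. $\square$

## 4. Optimality of the Embedded Hypersurface

### 4.1. The Lower Bound

**Proposition 2 (On the lower bound).** If $\mathcal D$ has a point of norm at most $1/2$, then
$$
\kappa(\mathcal D)\ge\frac{\sqrt2-1}{h(\mathcal D)}.
$$

*Proof.* Write $h=h(\mathcal D)$. Suppose that a closed hypersurface satisfies $\mathcal D\subset M\subset\mathcal B$ and $\kappa(M)h<\sqrt2-1$. Considering its farthest point from the origin gives $\kappa(M)\ge1$, so $h<1/2$.

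We claim that every $\omega\in\partial\mathcal B$ has a unique nearest point on $M$. Magnify by $\kappa(M)$ and move $\omega$ to the origin. Its distance $r$ from $M$ is now less than $\sqrt2-1$. Let $\nu$ be the inward unit normal of the ball at $\omega$. For every nearest point $p$, Lemma 3(ii) gives $\langle a_p,\nu\rangle\ge1$. Therefore
$$
|a_p-\nu|^2\le(1+r)^2-1<1.
$$
Two distinct nearest points would contradict Lemma 3(i), and the claim follows.

By compactness, the nearest-point map $\partial\mathcal B\to M$ is continuous. If $\omega$ maps to $p$, the open segment from $p$ to $\omega$ lies in the unbounded component of $\mathbb R^d\setminus M$. Thus $\omega$ lies on the outward normal ray at $p$. This ray meets $\partial\mathcal B$ once, so the map is injective. By invariance of domain and the connectedness of $M$, it is onto. Every point of $M$ is therefore within $h<1/2$ of $\partial\mathcal B$, which contradicts the hypothesis on $\mathcal D$. $\square$

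Some hypothesis of this kind is necessary. A dense sample of a concentric sphere of radius close to one has small boundary gap and bounded curvature.

### 4.2. An Extremal Example

**Proposition 3 (On sharpness).** In every dimension $d\ge2$, the constant $\sqrt2-1$ in Proposition 2 is optimal.

*Proof.* For small $\rho$, let $K\subset\mathbb R^2$ be the union of:

- the set $\{|x|\ge1-\rho^2\}$;
- the closed $\rho^2$-neighborhoods of the segments $\pm[1/4,1]\times\{0\}$;
- the closed discs of radius $\rho$ centered at $(\pm1/4,0)$.

Its $\rho$-rounding is a $C^1$ Jordan curve of segments and circular arcs, with curvature at most $1/\rho$. Smooth the joints symmetrically, moving the curve by $o(\rho)$ and increasing the curvature bound by a factor $1+o(1)$. Rotate it about the vertical axis to obtain a closed hypersurface $M\subset\mathcal B$. The additional principal curvatures are at most $5$ in absolute value, since the nonspherical part stays at distance at least $1/5$ from the axis.

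The unit circle is within $o(\rho)$ of the curve, except near $(\pm1,0)$. After magnification by $1/\rho$ at either point, the unit circle tends to a line. The two rounding arcs tend to quarters of unit circles which touch each other and that line. Between the two points of tangency, the largest distance from the line to these arcs is $\sqrt2-1$.

Hence a finite $\rho^2$-net $\mathcal D$ of $M$ satisfies
$$
h(\mathcal D)\le(\sqrt2-1+o(1))\rho,\qquad\kappa(\mathcal D)\le(1+o(1))/\rho.
$$
It also contains a point of norm less than $1/2$. $\square$

## 5. The Curvature of White Noise

### 5.1. Order and Exact Constant

Let $\mathcal D_n$ consist of $n$ independent uniform points of $\mathcal B$. A set is *empty* if it contains none of them. "With high probability" means with probability tending to one, for fixed $d$.

We use the usual moment method for maximal spacings; see [J] for much finer results. Consider $m$ disjoint sets, each of probability $p$. The events that they are empty are pairwise negatively correlated, since $(1-2p)^n\le(1-p)^{2n}$. Chebyshev's inequality gives
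$$
\mathbb P(\text{none of the sets is empty})\le\frac1{m(1-p)^n}.\tag{1}
$$

**Corollary 1 (On the order of curvature).** With high probability,
$$
\frac15\Big(\frac n{\log n}\Big)^{1/d}\le\kappa(\mathcal D_n)\le C\Big(\frac n{\log n}\Big)^{1/d}.
$$

*Proof.* Put $r=(\log n/n)^{1/d}$. A ball of small radius $s$ centered on $\partial\mathcal B$ has probability $(1/2+o(1))s^d$. The unit sphere has an $r/2$-net with $o(n)$ points. The ball of radius $3r/2$ about each of them is empty with probability at most $n^{-9/8+o(1)}$. Thus $h(\mathcal D_n)\le2r$ with high probability.

There are also $n^{1-1/d-o(1)}$ disjoint balls of radius $r/2$ centered on the sphere. Each is empty with probability at least $n^{-1/8-o(1)}$. By (1), $h(\mathcal D_n)\ge r/2$ with high probability. Finally, with high probability some data point has norm at most $1/2$. Apply Propositions 1 and 2. $\square$

In the plane, the constant is determined by the following shape.

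**Definition 4 (Drop).** Take three mutually tangent discs of radius $\rho$. A *drop* is the closed union of one of them with the curvilinear triangle between all three. Its area is $A\rho^2$, where
$$
A=\frac\pi2+\sqrt3.
$$

**Proposition 4 (On the exact constant).** For $d=2$,
$$
\kappa(\mathcal D_n)\sqrt{\frac{\log n}{n}}\ \longrightarrow\ \sqrt{\frac A\pi}=\sqrt{\frac12+\frac{\sqrt3}{\pi}}\qquad\text{in probability}.
$$

For $a>0$, write $K_n(a)=\sqrt{an/(\pi\log n)}$. We prove the lower bound by taking $a<A$ and the upper bound by taking $a>A$.

### 5.2. Enclosed Area and the Lower Bound

Howard and Treibergs [HT] showed that a sufficiently long Jordan curve of curvature at most one encloses area at least $2A$. Total area does not suffice here, because a long thin region can avoid random points. We need area in a set of bounded size and controlled shape. The quantity $\tan\alpha-\alpha$ in the proof is the classical corner term from the theory of inner parallel curves.

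**Lemma 4 (Localized area).** For every $\varepsilon>0$, there are $\delta,L>0$ with the following property. Every smooth Jordan curve $\Gamma$ with curvature at most one and diameter greater than $L$ encloses a union of open discs of radius $\delta$ which has diameter at most $L$ and area at least $A-\varepsilon$.

*Proof.* Put $\alpha=\alpha(t)=\arcsin\frac1{1+t}$. Integration by parts gives
$$
\int_0^1 2t(\tan\alpha-\alpha)\,dt
=\frac1{\sqrt3}-\frac\pi6+\int_{\pi/6}^{\pi/2}(\sec\alpha-\tan\alpha)^2d\alpha
=\sqrt3-\frac\pi2.
$$
Choose $\delta\in(0,1)$ such that
$$
\pi+\int_\delta^1 2t(\tan\alpha-\alpha)\,dt\ge A-\varepsilon,\tag{2}
$$
and put $R=2/\delta$ and $L=2R+2$.

Let $\Omega$ be the open region enclosed by $\Gamma$, and let $f=\operatorname{dist}(\cdot,\Gamma)$ on $\Omega$. Lemma 1 provides $z_0$ with $f(z_0)\ge1$. For $0<t<1$, let $U_t$ be the component of $\{f>t\}$ containing $z_0$, and put
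$$
W_t=\bigcup_{y\in U_t}B(y,t)\subset\Omega.
$$
If $s<t$ and $y\in U_t$, then $B(y,t-s)\subset U_s$. Hence $W_t\subset W_s$.

If $U_\delta\not\subset B(z_0,R)$, follow a path in $U_\delta$ from $z_0$ until it first leaves this ball. The $\delta$-neighborhood of the path has diameter at most $L$ and area at least $2\delta R=4>A$, as required. We may therefore assume $U_\delta\subset B(z_0,R)$. We will show that $W_\delta$ has the required area. Fix $t\in(\delta,1)$, and note that $f=t$ on $\partial U_t$.

*Step 1: Some $z\in\partial U_t$ has more than one nearest point on $\Gamma$.* Suppose otherwise, and let $\nu$ be the inward normal of $\Gamma$. The set
$$
\{p\in\Gamma:\ p+t\nu(p)\in\partial U_t\}
$$
is closed and nonempty. It is also open. Indeed, since $t<1$, the map $(p',s)\mapsto p'+s\nu(p')$ gives local coordinates near $p+t\nu(p)$. By uniqueness of the nearest point, $f=s$ in a small coordinate rectangle. The half $\{s>t\}$ of this rectangle is connected and meets $U_t$, so it lies in $U_t$. Thus the set is all of $\Gamma$. This gives $\operatorname{diam}\Gamma\le2R+2t<L$, a contradiction.

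*Step 2: A sector at $z$ faces away from $W_t$.* By Lemma 3(i), the radii from $z$ to its nearest points make angles of at least $2\alpha$ with one another. These finitely many radii cut $\Omega$ into at least two components, each containing one sector of $B(z,t)$. The connected set $U_t$ misses the radii, so some component $\Omega'$ misses $U_t$. We claim that
$$
W_t\cap\Omega'\subset B(z,t).\tag{3}
$$
Let $x\in\Omega'\cap B(y,t)$ with $y\in U_t$. The segment from $y$ to $x$ meets a radius at some point $m$, and
$$
|x-m|<t-|y-m|\le f(m)=t-|m-z|.
$$
This proves (3).

*Step 3: The area grows as $t$ decreases.* Let $e$ be the unit bisector of the sector in $\Omega'$. Every direction from $z$ to a nearest point makes an angle of at least $\alpha$ with $e$. The first variation of distance gives
$$
f(z+\sigma e)\ge t-\sigma\cos\alpha-o(\sigma)\qquad(\sigma\downarrow0).
$$
For small $s>0$, we can therefore choose $\sigma=(s+o(s))/\cos\alpha$ so that $f>t-s$ on $[z,z+\sigma e]$. This segment lies in $U_{t-s}$, and so $B(z+\sigma e,t-s)\subset W_{t-s}$.

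This disc contains $z$. In the direction making angle $\varphi$ with $e$, it extends to distance $t-s+\sigma\cos\varphi+O(s^2)$ from $z$. Its part with $|\varphi|<\alpha$ lies in $\Omega'$. Writing $|\cdot|$ for area, we obtain from (3) that
$$
|W_{t-s}|-|W_t|\ge t\int_{-\alpha}^{\alpha}(\sigma\cos\varphi-s)\,d\varphi-o(s)=2t(\tan\alpha-\alpha)s-o(s).
$$
The monotone function $|W_t|$ thus has derivative at most $-2t(\tan\alpha-\alpha)$ almost everywhere. Its limit as $t\uparrow1$ is at least $\pi$. Integration and (2) finish the proof. $\square$

*Proof of the lower bound in Proposition 4.* Fix $a<A$, and choose $\varepsilon\in(0,1)$ so that $A'=(1-\varepsilon)^2(A-2\varepsilon)>a$. Magnify the disc by $K=K_n(a)$. With high probability, the data now have diameter greater than $L$. If also $\kappa(\mathcal D_n)<K$, Lemma 4 gives a union $W$ of discs inside a curve through the data. The set $W$ is empty and lies in the magnified disc.

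Choose finitely many of these discs whose union has area at least $A-2\varepsilon$, and multiply their radii by $1-\varepsilon$. The new union has area at least $A'$. To see this, contract the intersection of each disc with its Voronoi cell toward its center.

In a fixed square grid of side $\varepsilon\delta/2$, all squares meeting the new union lie in $W$. Thus some union of grid squares in the magnified disc, with diameter at most $L$ and area at least $A'$, is empty. There are $O_\varepsilon(K^2)=o(n)$ such unions. Each is empty with probability at most
$$
\exp\big(-nA'/(\pi K^2)\big)=n^{-A'/a}.
$$
Hence $\mathbb P(\kappa(\mathcal D_n)<K_n(a))\to0$. $\square$

### 5.3. Double Spirals and the Upper Bound

**Lemma 5 (Double spiral).** Let $\Phi:(\mathbb R/\mathbb Z)\times[0,1]\to\mathbb R^2$ be a $C^{1,1}$ map of $(\theta,t)$, and put $\Gamma_t=\Phi(\cdot,t)$. Assume that:

(a) $\Phi_\theta\neq0$, and for every $t$ we have $|\Phi_{\theta\theta}|\le K|\Phi_\theta|^2$ for almost every $\theta$;

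(b) the curves $\Gamma_t$ are pairwise disjoint, and those with $0<t<1$ are simple and lie in $\mathcal B$;

(c) for $j=0,1$, the curve $\Gamma_j$ passes through some point of $\mathcal B$ at two parameters $\theta_j,\theta_j'$ with opposite velocities.

If the points of $\mathcal D$ lie on distinct curves $\Gamma_t$ with $0<t<1$, then $\kappa(\mathcal D)\le K$.

*Proof.* Fix $\varepsilon>0$. Choose a smooth strictly increasing map $\tau$ from an interval $[\theta_0,\Theta]$ onto $[0,1]$, where $\Theta\equiv\theta_1\pmod1$. We require that $|\tau'|,|\tau''|\le\varepsilon$, that $\tau'$ vanish at both ends, and that
$$
\gamma_1(\theta)=\Phi(\theta,\tau(\theta))
$$
visit every data point. This is possible because we may insert arbitrarily many full turns between consecutive prescribed values of $t$.

Let $\sigma:[0,1]\to(0,1)$ be affine with $\sigma(j)\equiv\theta_j'-\theta_j\pmod1$ for $j=0,1$, and put
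$$
\gamma_2(\theta)=\Phi\big(\theta+\sigma(\tau(\theta)),\tau(\theta)\big).
$$
By (b), these arcs are simple and can meet only at their ends. By (c), they meet at both ends with opposite velocities. Following $\gamma_1$ and then the reverse of $\gamma_2$ gives a regular $C^{1,1}$ Jordan curve $\gamma$ in $\mathcal B$. Since $D\Phi$ is Lipschitz, (a) gives
$$
|\gamma''|\le(K+O_\Phi(\varepsilon))|\gamma'|^2\quad\text{almost everywhere}.
$$

Mollifications of $\gamma$ converge in $C^1$ and satisfy this bound with an error tending to zero. We restore the finitely many data points by adding multiples of fixed bump functions, with coefficients tending to zero. The resulting smooth curves are eventually embedded in $\mathcal B$. Now let $\varepsilon\to0$. $\square$

We next construct a family which covers almost the whole disc. Put
$$
c_1=(-\tfrac12,0),\quad c_2=(0,0),\quad c_3=(\tfrac12,0),\quad\omega=(1,0),
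$$
and let $I=[c_1,c_2]$ and $J=[c_3,\omega]$. Fix $u_0=1/100$ and a small $\rho<u_0$. For $s\in[0,1]$, set $u=\rho+s(u_0-\rho)$ and $w=su_0/2$. Writing $I^w,J^w$ for closed $w$-neighborhoods, define
$$
P_s=\overline{B(c_1,u)}\cup\overline{B(c_2,u)}\cup I^w,\qquad
Q_s=\overline{B(c_3,u)}\cup J^w\cup\{|x|\ge1-w\}.
$$

The $u$-roundings of these sets are closed $C^1$ curves made of segments and circular arcs, with curvature at most $1/\rho$. They are simple for $s>0$. At $s=0$, they traverse parts of $I$ and $J$, respectively, twice in opposite directions.

Their pieces depend smoothly on $s$. Parametrize each curve counterclockwise with constant speed, starting at a joint. The resulting maps of $(\theta,s)$ are piecewise smooth. Their values and $\theta$-derivatives agree across the joints, so their $s$-derivatives also agree there. Thus both families are $C^{1,1}$.

The curves in each family are disjoint. Indeed, if $s<s'$, then $P_{s'}$ contains a $\mu$-neighborhood of $P_s$ for some $\mu>0$. A disc of radius $u(s')$ missing $P_{s'}$ can be enlarged by $\mu$ and still miss $P_s$. Hence
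$$
\overline{O_{u(s')}(P_{s'})}\subset O_{u(s)}(P_s).
$$
The same argument applies to $Q_s$.

At $s=1$, we have two nested Jordan curves which do not depend on $\rho$. Fill the annulus between them by a fixed $C^{1,1}$ family of disjoint regular Jordan curves, matching the given parametrizations. Such a family exists because each boundary curve is a normal graph over a nearby smooth curve in the annulus, and two nested smooth Jordan curves bound a smooth annulus.

Concatenate the roundings of $P_s$, this middle family, and the roundings of $Q_s$ in reverse order. Reparametrize $t$ so that $\Phi_t=0$ at the two junctions. For small $\rho$, the resulting map satisfies (a)–(c) with $K=1/\rho$.

By homotopy invariance of the winding number, the curves with $0<t<1$ cover all of $\mathcal B$ except for:

- the segments $I$ and $J$;
- three drops of area $A\rho^2$, located at $c_1,c_2,c_3$;
- a curvilinear triangle at $\omega$, bounded by the unit circle and two tangent circles of radius $\rho$, with area $(2-\pi/2+o(1))\rho^2$.

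*Proof of the upper bound in Proposition 4.* Fix $a>A$ and take $\rho=1/K_n(a)$. Each drop has $n^{1-o(1)}$ disjoint translates by vectors of length at most $1/\log n$. Each translate is empty with probability $n^{-A/a+o(1)}$. The triangle has $n^{1/2-o(1)}$ disjoint copies under rotations about the origin by angles at most $1/\log n$. Each copy is empty with probability $n^{-(2-\pi/2)/a+o(1)}$, and $(2-\pi/2)/a<1/2$. By (1), with high probability all four sets have empty copies.

For each of the finitely many choices of four copies, use cutoffs to fix a diffeomorphism $\psi$ of the closed disc with $\|\psi-\mathrm{id}\|_{C^2}=O(1/\log n)$. We take $\psi$ equal to the chosen translations on fixed neighborhoods of the $c_j$, and equal to the chosen rotation on a fixed neighborhood of the unit circle.

Each curve $\Gamma_t$ has area zero. Hence, almost surely, every set $\psi^{-1}(\mathcal D_n)$ misses $I\cup J$ and has at most one point on each $\Gamma_t$. For a choice with four empty copies, Lemma 5 gives $\kappa(\psi^{-1}(\mathcal D_n))\le K_n(a)$. Applying $\psi$, we get
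$$
\kappa(\mathcal D_n)\le(1+o(1))K_n(a).
$$
Since $a>A$ was arbitrary, Proposition 4 follows. $\square$

## 6. Extension to Lower Dimensionalities

We now bound the curvature of an entire pyramid of submanifolds. As in [GKC], its hypersurface has boundary.

**Proposition 5 (On the pyramid).** Let $d\ge3$. Every dataset admits submanifolds
$$
\mathcal D\subset M_1\subset\dots\subset M_{d-1}\subset\mathcal B,\qquad\kappa(M_k)\le C,
$$
where $M_k$ is diffeomorphic to $S^k$ for $k\le d-2$, and $M_{d-1}$ is a $(d-1)$-dimensional disc.

*Proof.* For a unit vector $e$, identify $e^\perp$ with $\mathbb R^{d-1}$ and put
$$
\Psi(y,t)=\frac{(1+t^2)y+t(1-|y|^2)e}{1+t^2|y|^2},\qquad y\in e^\perp,\quad|y|<1,\quad|t|<1.
$$
The map $\Psi(\cdot,t)$ is a stereographic parametrization of the cap
$$
\{x\in\mathcal B:\ t(1-|x|^2)=(1-t^2)\langle x,e\rangle\},
$$
which is flat for $t=0$. It is conformal with factor $(1+t^2)/(1+t^2|y|^2)\in[1,2]$, and its second derivative is bounded by $C$.

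These caps partition $\mathcal B$. Since $x\mapsto x/(1-|x|^2)$ is injective, a generic $e$ puts the data on different caps. Write the data points as $\Psi(y_j,t_j)$, with $t_1<\dots<t_n$.

For $\theta\in\mathbb R$ and $v\in\mathbb R^{d-2}$ with $|v|\le1$, define
$$
X(\theta,v)=\tfrac17\big((2+v_1)\cos\theta,\ (2+v_1)\sin\theta,\ v_2,\dots,v_{d-2}\big).
$$
Then $|X|\le3/7$, the singular values of $DX$ lie in $[1/7,3/7]$, and $\|D^2X\|\le C$.

Let $G$ be the connected set of orientation-preserving rigid motions $g$ of $\mathbb R^{d-1}$ with $|g(0)|<4/7$. Since $\big||y_j|-3/7\big|<4/7$, some $g_j\in G$ takes $X(0,e_1)$ to $y_j$. Choose a smooth path $g:[0,n+1]\to G$ with $g(j)=g_j$. Also choose a smooth strictly increasing function $\tau:[0,n+1]\to(-1,1)$ with $\tau(j)=t_j$. For a large multiple $T$ of $2\pi$, put
$$
F(\theta,v)=\Psi\big(g(\theta/T)X(\theta,v),\ \tau(\theta/T)\big),\qquad0\le\theta\le(n+1)T.
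$$

This map is injective: the cap determines $\theta$, and the position in the cap then determines $v$. It takes $(jT,e_1)$ to the $j$-th data point. As $T\to\infty$, the terms in $DF$ and $D^2F$ which involve derivatives of $g$ or $\tau$ tend uniformly to zero. For large $T$, the map $F$ is therefore an embedding into $\mathcal B$, with singular values in $(1/8,1)$ and $\|D^2F\|<C$. By compactness, this remains true for $|v|\le1+\varepsilon$ with some $\varepsilon\in(0,1)$.

Close the cylinder $\{3\le\theta\le(n+1)T-3,\ |v|=1\}$ with two fixed caps of length at most two, obtaining a smooth convex hypersurface of revolution $\Sigma$. For $1\le k\le d-2$, the section $\Sigma\cap(\mathbb R\times\mathbb R^k)$ is a $k$-sphere of curvature at most $C$ containing all points $(jT,e_1)$. Let $M_k$ be its image under $F$. Let $M_{d-1}$ be the image of the closed $\varepsilon$-neighborhood of the body bounded by $\Sigma$. The bounds on $DF$ and $D^2F$ give the claimed curvature bounds. $\square$

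## 7. Discussions on the Structure and Boundedness of Data

### 7.1. Discussion on Structure

The suggestion in [GKC] that white noise forces large curvature is correct for closed hypersurfaces in the ball, by Corollary 1. For $d\ge3$, Proposition 5 shows that it fails for hypersurfaces with boundary and in all lower dimensionalities.

Even for closed hypersurfaces, large curvature does not indicate a lack of structure. For fixed $d$, a cubic grid with $n$ points in $\mathcal B$ has boundary gap of order $n^{-1/d}$. It therefore requires more curvature than white noise, by a factor of order $(\log n)^{1/d}$.

The worst case is larger still. Covering the unit sphere by $n$ balls requires radius at least of order $n^{-1/(d-1)}$. The origin together with a net just inside the sphere attains this order. Thus Propositions 1 and 2 give, for fixed $d$,
$$
\sup_{|\mathcal D|=n}\kappa(\mathcal D)\asymp n^{1/(d-1)}.
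$$
This dataset leaves an empty ball of radius almost $1/2$, so the inscribed-ball theorems [PI, L] give only a constant lower bound for it.

### 7.2. Discussion on Boundedness

Confinement is essential. If a dataset in $\mathcal B$ may be fitted inside $B(0,R)$ with $R>1$, rescaling Proposition 1 gives an embedded sphere through it with curvature at most $C/(R-1)$. For $1<R\le2$ and sufficiently dense data, Proposition 2 shows that this order is optimal. Without confinement, the infimum of the curvature is zero for every dataset.

## 8. Conclusion

For a dataset with a point of norm at most $1/2$, the least curvature of a closed interpolating hypersurface in the unit ball is comparable to the reciprocal of the boundary gap. The constants are independent of the dimension and of the number of points. We also found the growth of this curvature for white noise, including its exact planar constant, and showed that higher codimension permits bounded curvature. The best constant in Proposition 1 remains open, as do the existence and value of a limiting constant for white noise when $d\ge3$.
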